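# Regression with Best-of-$K$ Random Forests: The Exact Price of Random Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A purely random tree cuts each cell along a uniform coordinate at a uniform position. Two remedies have been proposed for the slow convergence of forests of such trees: choosing more carefully which cells to split, and keeping the best of $K$ candidate trees. We determine, up to constant factors, the smallest risk that both remedies can reach together when they do not use the training labels. The result covers every dimension $d\ge2$ and every Hölder smoothness $s\le2$. For $s=2$ and $K=1$, this risk is of order $(n(\log n)^{(d-1)/2})^{-\theta}$ with $\theta=4/(d+2+\sqrt{d^2-d+4})$. The minimax rate is attainable if and only if $\log K\gtrsim n^{d/(2s+d)}$. For $s=2$, the lower bound persists when the candidates are scored on a labelled validation sample of any size. In contrast, two candidate coordinates at each node and a random translation suffice for the minimax rate.

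## 1 Introduction

Random forests (Breiman, 2001) are among the most widely used methods of supervised learning, and much of their theory comes from simplified models. The oldest is the purely random forest of Breiman (2000), in which every split has a uniform coordinate and a uniform position. Biau, Devroye and Lugosi (2008) proved its consistency, and Genuer (2012) obtained minimax rates for a one-dimensional version.

In higher dimensions, a basic open problem is how accurate such a forest can be made without changing the law of its splits. For twice differentiable functions, Arlot and Genuer (2014) obtained a risk exponent of about $1/(d\log2)$ with balanced trees, well below the minimax exponent $4/(d+4)$. They conjectured that splitting cells with probability proportional to their size could close the gap. Another proposal, studied for classification by Hang, Liu and Steinwart (2019), is to draw several candidates for each tree and retain the one with the best score.

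Several forests are now known to be minimax optimal. They include Mondrian forests (Mourtada, Gaïffas and Scornet, 2020), tessellation forests (O'Reilly and Tran, 2021), split balancing forests (Zhang, Ji and Bradic, 2024) and Ehrenfest forests (Neumeyer, Rabe and Trabs, 2025). All of them let the split direction depend on the geometry or history of the cell. On the negative side, Klusowski (2021) proved that centered forests of fixed depth are suboptimal, and Bettinger, Portier and Saumard (2026a, 2026b) showed that uniform directions produce elongated cells. These results leave open what an optimal choice of cells or candidates can achieve.

This paper answers that question and makes two contributions.

*(i)* We find the optimal risk, including its logarithmic factor, over all label-free ways of selecting one of $K$ purely random trees and pruning it. With $K=1$, this excludes the minimax rate for every notion of size in the conjecture of Arlot and Genuer. More generally, polynomially many candidates leave the exponent unchanged, and the minimax rate requires $\exp(cn^{d/(2s+d)})$ of them.

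*(ii)* We show that selection at the nodes is far more effective than selection among whole trees. Cutting the longer of two random sides gives the minimax rate after a random translation.

Section 2 describes the model, and Section 3 states two generic bounds for random partitions. Section 4 presents and discusses the main results. The proofs are collected in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Regression Model

Fix $d\ge2$, $s\in(0,2]$ and $\varepsilon\in(0,1/2)$. Let $\mathcal X=[0,1]^d$ and $\mathcal X_\varepsilon=[\varepsilon,1-\varepsilon]^d$. The training sample consists of $n$ i.i.d. pairs $(X_i,Y_i)$, with $X_i$ uniform on $\mathcal X$. The noise $Y_i-f(X_i)$ is independent of $X_i$ and has mean zero and variance $\sigma^2\in(0,\infty)$.

The Hölder ball $\mathcal H^s$ contains the functions with $|f|\le1$ that satisfy

- $|f(y)-f(z)|\le\|y-z\|^s$, if $s\le1$;
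- $\|\nabla f\|\le1$ and $\|\nabla f(y)-\nabla f(z)\|\le\|y-z\|^{s-1}$, if $s>1$.

To avoid the boundary bias of local averages, we measure the risk on $\mathcal X_\varepsilon$:
$$
\mathcal R_{\rm pt}=\sup_{f\in\mathcal H^s}\sup_{x\in\mathcal X_\varepsilon}\mathbb E(\hat f(x)-f(x))^2,
\qquad
\mathcal R_{\rm int}=\sup_{f\in\mathcal H^s}\int_{\mathcal X_\varepsilon}\mathbb E(\hat f(x)-f(x))^2\,dx .
$$
We have $\mathcal R_{\rm int}\le\mathcal R_{\rm pt}$. Under Gaussian noise, both have minimax rate $n^{-2s/(2s+d)}$ (Stone, 1980, 1982). The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,s,\sigma,\varepsilon$. In particular, they never depend on $K$.

For a box $A$, we write $\ell(A)$ for its vector of side lengths, $v(A)$ for its volume, $D(A)$ for its longest side length and $\mathrm{ctr}(A)$ for its center. We put $\xi(A)=-\log\ell(A)$ coordinatewise and call $\lfloor\xi(A)\rfloor$ the *shape* of $A$. Let $N(A)$ be the number of $X_i$ in $A$. Let $\langle g\rangle_A$ be the average of $g$ over these points, with $0/0=0$.

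### 2.2 Best-of-$K$ Forests

A *purely random tree* $Z$ is an infinite binary tree of boxes with root $\mathcal X$. Each node is cut, independently, along a uniform coordinate at a uniform position. A *pruning* is a finite subtree whose leaves partition $\mathcal X$. Its prediction at $x$ is the average label in the leaf $A(x)$ containing $x$, or $0$ if that leaf is empty.

**Definition 2.1.** A *best-of-$K$ rule* inspects $K$ independent purely random trees, selects one and prunes it. The rule may be randomized.

- It is *label-free* if its only other input is $X_1,\dots,X_n$.
- It is *validated* if its only other input is side information that is independent of the training sample and the candidates. The law of this information may depend on $f$.

The forest averages $M\in\mathbb N\cup\{\infty\}$ such trees, each built from fresh candidates and fresh randomization.

Label-free rules with $K=1$ include fixed depth and minimum leaf size. They also include choosing the next cell uniformly, or in proportion to its volume, diameter or sample count. A validated rule may use a labelled validation sample of any size, or even $f$ itself.

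A *random translation* repeats the final partition periodically over $\mathbb R^d$, shifts it by an independent uniform vector in $\mathcal X$, and intersects the cells with $\mathcal X$. It is applied only where we say so.

### 2.3 The Rate

Let $\theta$ be the unique solution in $(0,1)$ of
$$
d\,\theta\,\bigl(4+2s-(2s+1)\theta\bigr)=8s(1-\theta).\tag{2.1}
$$
The left side minus the right side is concave in $\theta$. It is negative at $0$ and positive at both $2s/(2s+d)$ and $1$. Hence $\theta$ is well defined and $\theta<2s/(2s+d)$. Put
$$
\kappa=\frac{d-1}2,\qquad H=1+\log K,\qquad n_K=nH^{-(2s+d)/d}.
$$
Unless stated otherwise, we assume $H\le n^{d/(2s+d)}$, so that $n_K\ge1$. Define
$$
r_{n,K}=H^{-2s/d}\bigl(n_K(1+\log n_K)^\kappa\bigr)^{-\theta}.\tag{2.2}
$$

## 3 Generic Bounds for Random Partitions

A leaf causes bias if it is long, and variance if it concentrates weight on few observations. The first theorem says that, with overwhelming probability, no pruning of a purely random tree avoids both defects. Concentration is measured by a single function $g$ that does not depend on the tree, which allows us to pass from trees to forests.

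**Theorem 3.1.** *There are $c_0,c>0$ such that the following holds for all large $n$. There is a deterministic $g:\mathbb R^d\to[0,1]$ with $n\int g^2\lesssim1$ for which*
$$
h_Z(x)=\inf_{\text{nodes }A\ni x}\Bigl(D(A)^s\,\mathbf 1\{v(A)\ge n^{c_0-1}\}+\inf_{y\in A}g(y-x)\Bigr)
$$
*satisfies*
$$
\mathbb P\Bigl(\int_{\mathcal X_\varepsilon}h_Z(x)\,dx<c\sqrt{r_{n,K}}\Bigr)\le e^{-H}.
$$

The second theorem bounds the risk from above. Its variance term follows the cell intersection method of Biau (2012) and Klusowski (2021). Let $s_1=\min\{s,1\}$.

**Theorem 3.2.** *Let $\hat f$ be the infinite forest of a random partition into boxes that is independent of the training sample. Evaluate $D,v,\xi$ and $\mathrm{ctr}$ at $A(x)$, and put $\Lambda(I)=\mathbb E[v^{-1/2};\,\xi\in I]$. Then, for $f\in\mathcal H^s$,*
$$
\begin{aligned}
\bigl(\mathbb E(\hat f(x)-f(x))^2\bigr)^{1/2}\lesssim{}&\|\mathbb E\,\mathrm{ctr}-x\|+\mathbb ED^s+\mathbb E(nv)^{-1}\\
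&+\mathbb E\bigl[D^{s_1}(nv)^{-1/2}\bigr]+\Bigl(\frac{\Lambda(\mathbb R^d)\sup_I\Lambda(I)}n\Bigr)^{1/2},
\end{aligned}
$$
*where $I$ ranges over the unit cubes of $\mathbb R^d$.*

## 4 Main Results

### 4.1 Lower Bounds for Best-of-$K$ Forests

**Theorem 4.1.** *The following statements hold for all large $n$ and every $M$.*

*(i) Every label-free best-of-$K$ forest, with or without random translation, has $\mathcal R_{\rm pt}\gtrsim r_{n,K}$. If $s=2$, it also has $\mathcal R_{\rm int}\gtrsim r_{n,K}$.*

*(ii) Let $s=2$. There is a fixed, infinitely differentiable $f\in\mathcal H^2$ at which every validated best-of-$K$ forest has integrated risk at least $c\,r_{n,K}$.*

### 4.2 Optimal Convergence Rates for Best-of-$K$ Forests

The optimal rule screens for a tree whose top resembles a regular grid. Lemma 5.4 constructs a law of such trees, of mesh about $1/m$, whose density $\varphi_m$ with respect to the law of $Z$ is at most $\exp(Cm^d)$. Take $m=\lfloor c_1H^{1/d}\rfloor$. Fix $c_1\le1$ small and $K_0$ large, so that $\varphi_m\le\sqrt K$ and $m\ge2/\varepsilon$ whenever $K\ge K_0$.

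> **Algorithm 1: Selection and pruning**
>
> **Input:** candidates $Z_1,\dots,Z_K$.
>
> 1. If $K\ge K_0$, accept each $Z_i$ with $i<K$ independently with probability $\varphi_m(Z_i)/\sqrt K$.
> 2. If some candidate is accepted, keep the first one and set $n'=n_K$. Otherwise keep $Z_K$ and set $n'=n$.
> 3. Put $\eta=2^{-d-5}/(n(1+\log n')^\kappa)$ and draw $U$ uniformly from $[0,1]$.
> 4. Starting at the root, split exactly the nodes with $v(A)D(A)^{2s}>\eta e^{-U}$.
>
> **Output:** the pruned tree.

**Theorem 4.2.** *The forest of $M\ge n$ trees produced by Algorithm 1 has $\mathcal R_{\rm pt}\lesssim r_{n,K}$.*

**Corollary 4.3.** *For large $n$, the infimum of $\mathcal R_{\rm pt}$ over label-free best-of-$K$ forests is of order $r_{n,K}$. For an arbitrary sequence $K=K_n$, such forests can attain the minimax rate if and only if $\log K_n\gtrsim n^{d/(2s+d)}$ for large $n$. If $s=2$, both statements also hold for $\mathcal R_{\rm int}$ and for validated rules.*

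### 4.3 Convergence Rates for Selection at the Nodes

**Theorem 4.4.** *Grow each tree in $k=\lceil n^{d/(2s+d)}\rceil$ rounds. In each round, choose a leaf with probability equal to its volume and draw two distinct coordinates uniformly. Cut the leaf at a uniform position along the one in which it is longer, breaking ties at random. With random translation and $M\ge n$, the forest has $\mathcal R_{\rm pt}\lesssim n^{-2s/(2s+d)}$.*

### 4.4 Comments and Discussions

Solving (2.1) gives
$$
\theta=\frac8{3d+4+\sqrt{9d^2+16}}\quad(s=1),\qquad
\theta=\frac4{d+2+\sqrt{d^2-d+4}}\quad(s=2).
$$

| $d$ | $\theta$, $s=1$ | minimax, $s=1$ | $\theta$, $s=2$ | minimax, $s=2$ |
|---|---|---|---|---|
| 2 | 0.465 | 0.500 | 0.620 | 0.667 |
| 3 | 0.350 | 0.400 | 0.490 | 0.571 |
| 5 | 0.232 | 0.286 | 0.336 | 0.444 |
| 10 | 0.124 | 0.167 | 0.184 | 0.286 |

For $s=2$ and large $d$, we have $\theta\sim2/d$. This improves on the exponent $1.44/d$ of Arlot and Genuer (2014), but it is only half the minimax exponent. If $\log K=n^a$, the exponent increases linearly from $\theta$ at $a=0$ to $2s/(2s+d)$ at $a=d/(2s+d)$. The power $(d-1)/2$ of the logarithm also appears in the upper bound of Klusowski (2021) for centered forests.

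By Theorem 4.1, translation alone cannot give the rate in Theorem 4.4. The gain comes from the second coordinate, and it is a geometric instance of the power of two choices (Azar, Broder, Karlin and Upfal, 1999).

Our results assume uniform design and leaf averages over the whole training sample. They do not cover rules that select or prune with the same labels that are then averaged.

## 5 Proofs

### 5.1 The Cells Containing a Point

Let $A_0\supset A_1\supset\cdots$ be the nodes of $Z$ containing $x$, with associated quantities $\ell_k,\xi_k,v_k,D_k$. The sequence $(\ell_k)$ is determined by the i.i.d. cut directions and by $d$ *rows of ratios*, all mutually independent. Row $j$ lists the factors by which successive cuts along $j$ shorten the $j$th side.

If $x$ is uniform on $\mathcal X$, it remains uniform in its current cell. All ratios are then i.i.d. with density $2t$ on $(0,1)$. We denote the resulting law of $(\ell_k)$ by $Q$.

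Now fix $z\in(0,1)$ and cut $[0,1]$ once. A change of variables gives the density $p_z(u)$ of the relative position $u$ of $z$ in its new interval, as well as the length $t_z(u)$ of that interval:
$$
\bigl(p_z(u),t_z(u)\bigr)=
\begin{cases}
\bigl(z/u^2,\ z/u\bigr),&u>z,\\[2pt]
\bigl((1-z)/(1-u)^2,\ (1-z)/(1-u)\bigr),&u<z.
\end{cases}\tag{5.1}
$$
If $z\in[\delta,1-\delta]$, then $\delta\le p_z\le1/\delta$ and $t_z\ge\delta$.

Write $\ell^q=\prod_i\ell_i^{q_i}$. For $q\in(-2,\infty)^d$, one step under $Q$ multiplies $\ell^q$ in expectation by
$$
\Phi(q)=\frac1d\sum_{i=1}^d\frac2{2+q_i}.
$$
With $e_j$ the $j$th unit vector, put
$$
b=\theta/2,\qquad w^j=(1,\dots,1)+2se_j,\qquad q^j=se_j-bw^j .
$$
Equation (2.1) says exactly that $\Phi(q^j)=1$. The martingale $\ell_k^{q^j}$ therefore defines a tilted law $Q_j$. Under $Q_j$, the sequence $\xi_k$ is a random walk. It moves along axis $i$ with probability $2/(d(2+q^j_i))$, by an exponential amount of rate $2+q_i^j$.

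If $T$ is a stopping time that is finite under both laws, and $G\ge0$ is determined at time $T$, then
$$
\mathbb E_Q[\ell_{T,j}^s\,G]=\mathbb E_{Q_j}\bigl[e^{-b\langle w^j,\xi_T\rangle}G\bigr].\tag{5.2}
$$

**Lemma 5.1.** *Fix $j$. There is $\mu\in(0,\infty)^d$ such that the following hold.*

*(i) If $\lambda\ge1$ and $T=\min\{k:\langle w^j,\xi_k\rangle\ge\lambda\}$, then*
$$
Q_j\bigl(\langle w^j,\xi_T\rangle\le\lambda+C,\ \|\xi_T-\lambda\mu\|\le C\sqrt\lambda\bigr)\ge1/2.
$$

*(ii) $\sum_kQ_j(y\le\langle w^j,\xi_k\rangle\le y+1)\lesssim1$ for every $y$.*

*(iii) $\sum_kQ_j(\|\xi_k-z\|_\infty\le1)\lesssim(1+\|z\|)^{-\kappa}$ for every $z\in[0,\infty)^d$.*

*Proof.* (i) Take $\mu=\mathbb E\xi_1/\mathbb E\langle w^j,\xi_1\rangle$. Given the direction of the last step, the overshoot at $T$ is exponential. It thus has bounded mean, and $\mathbb ET\lesssim\lambda$ by Wald's identity. The walk $\xi_k-\langle w^j,\xi_k\rangle\mu$ is centered, so its second moment at $T$ is at most $C\,\mathbb ET$ by Wald's second identity. Markov's inequality finishes the proof.

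(ii) The walk $\langle w^j,\xi_k\rangle$ increases, and each step exceeds $1$ with a fixed positive probability.

(iii) Let $z_i$ be the largest coordinate of $z$. By (ii), we may assume that it is large. Run the walk in continuous time with jump rate one. The sum becomes $\int_0^\infty\mathbb P(\|\xi(t)-z\|_\infty\le1)\,dt$, and the coordinates become independent compound Poisson processes.

For small $c$, the times $t\le cz_i$ contribute at most $Ce^{-c'z_i}$ by Chernoff's bound. For $t>cz_i$, each of the other $d-1$ coordinates lies in its prescribed interval with probability $O(z_i^{-1/2})$, by the Berry–Esseen theorem. Finally, the expected time that coordinate $i$ spends in its interval is bounded, as in (ii). ∎

### 5.2 Proofs of the Lower Bounds

The next lemma uses the additive martingale of a branching random walk (Biggins, 1977). Its constants may also depend on $\delta$.

**Lemma 5.2.** *Let $\delta\in(0,1/2)$, $j\le d$ and $\lambda\ge1$. There is a set $V_j(\lambda)\subset\mathbb N_0^d$ of at most $C\lambda^\kappa$ shapes $\nu$, all satisfying*
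$$
|\langle w^j,\nu\rangle-\lambda|\le C,\qquad \nu_j\ge c\lambda-C,
$$
*with the following property. Let $E\subset[\delta,1-\delta]^d$ have volume at least $\delta$. With probability at least $c$, the tree $Z$ contains disjoint nodes $A$ with shapes in $V_j(\lambda)$ such that*
$$
\sum_Av(A\cap E)\,\ell_j(A)^s\ge ce^{-b\lambda}.
$$

*Proof.* Let $V_j(\lambda)$ consist of the $\lfloor\xi\rfloor$ with $\xi\ge0$, $\lambda\le\langle w^j,\xi\rangle\le\lambda+C'$ and $\|\xi-\lambda\mu\|\le C'\sqrt\lambda$, where $C'$ is large. Each of $d-1$ coordinates takes $O(\sqrt\lambda)$ values, and these leave $O(1)$ values for the last one. The stated bounds on $V_j(\lambda)$ follow.

For each $x$, let $T$ be the time in Lemma 5.1(i) for the normalized sequence $(\ell_{d+k}/\ell_d)_{k\ge0}$. The nodes $A_{d+T}$ form a partition $\mathcal L$. It is almost surely finite, because the expected number of nodes of $Z$ with volume above $e^{-\lambda}$ is at most $e^\lambda\sum_kQ(v_k>e^{-\lambda})<\infty$. Let $Y$ be the sum in the statement, taken over the members of $\mathcal L$ with shape in $V_j(\lambda)$.

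*First moment.* Fix $x\in E$. With probability $d^{-d}$, the first $d$ cuts have directions $1,\dots,d$. Given this event, (5.1) shows that all sides of $A_d$ are at least $\delta$ and that the normalized sequence has law at least $\delta^dQ$. On the event in Lemma 5.1(i), the shape of $A_{d+T}$ then belongs to $V_j(\lambda)$. Applying (5.2) and integrating over $E$ gives $\mathbb EY\ge ce^{-b\lambda}$.

*Second moment.* Put $\Psi(A)=v(A)\ell(A)^{q^j}$. Then $Y\le e^{-b\lambda}\sum_{A\in\mathcal L}\Psi(A)$. For a node $B$ with children $B'$ and $B''$, put
$$
\Delta_B=\frac{\Psi(B')+\Psi(B'')}{\Psi(B)}-1 .
$$
These variables are independent, and they are centered because $\Phi(q^j)=1$. All exponents $1+q^j_i$ are positive, so $\Psi$ strictly decreases along branches and $|\Delta_B|\le1$. Telescoping gives
$$
\sum_{A\in\mathcal L}\Psi(A)=1+\sum_B\mathbf 1\{B\text{ lies strictly above }\mathcal L\}\,\Psi(B)\Delta_B .
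$$
The indicator and $\Psi(B)$ depend only on the cuts of the proper ancestors of $B$, so the summands are orthogonal. The second moment is therefore at most
$$
1+\mathbb E\sum_B\Psi(B)^2=1+\sum_{k\ge0}\varrho^k,
$$
where $\varrho=\mathbb E[\Psi(B')^2+\Psi(B'')^2]<1$ for the children of the root. Hence $\mathbb EY^2\le Ce^{-2b\lambda}$, and the Paley–Zygmund inequality applies. ∎

**Proof of Theorem 3.1.**

*Step 1: Many independent subtrees.* Let $k=\lceil C_0H\rceil$, where $C_0$ is chosen in Step 2, and let $\omega=v(\mathcal X_\varepsilon)$. Explore $Z$ in $k$ rounds, each time revealing the cut of a current leaf chosen with probability equal to its volume. The volumes of the resulting $k+1$ cells are distributed as the spacings of $k$ uniform points in $[0,1]$. Given the cells, the subtrees below them are independent rescaled copies of $Z$.

Divide $[0,1]$ into $k'=\lceil\omega k/8\rceil$ equal intervals. Suppose that the spacings longer than $4/k'$ have total length above $\omega/2$. Then some union of these intervals, of length at least $\omega/4$, contains no point. This has probability at most $2^{k'}e^{-\omega k/4}\le2e^{-\omega k/8}$.

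Call a cell $B$ *useful* if
$$
\frac\omega{8k}\le v(B\cap\mathcal X_\varepsilon)\le v(B)\le\frac{32}{\omega k}.
$$
The cells that violate the first inequality cover volume at most $\omega/4$ of $\mathcal X_\varepsilon$. Outside the exceptional event, there are thus at least $\omega^2k/128$ useful cells.

*Step 2: Amplification.* Rescale a useful cell $B$ to the unit cube. The image of $B\cap\mathcal X_\varepsilon$ contains a set $E$ as in Lemma 5.2, with $\delta=\omega^2/(256(2d+1))$. Apply that lemma in each useful cell, with parameters $j$ and $\lambda$ that may depend on the cell.

The applications are conditionally independent, and the lower bound on their success probability does not depend on $C_0$. By Chernoff's bound, at least $ck$ of them succeed, except with total probability at most $3e^{-ck}$. Fix $C_0$ so that this is at most $e^{-H}$. From now on $k\asymp H$.

*Step 3: Choice of parameters.* A useful cell has a shape $\zeta\in\mathbb N_0^d$ with $|\sum_i\zeta_i-\log H|\le C$. For each such $\zeta$, let $j=j(\zeta)$ index a smallest coordinate and put $a=a(\zeta)=(d^{-1}\log H-\zeta_j)_+$. Then
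$$
e^{-\zeta_j}\asymp H^{-1/d}e^a,\qquad\max_i|\zeta_i-d^{-1}\log H|\lesssim1+a .
$$
In particular, at most $C(1+t)^d$ of these shapes have $a\le t$. Define $\lambda_*,\lambda_\zeta\ge1$ by
$$
e^{\lambda_*}=e\,n_K(1+\log n_K)^\kappa,\qquad e^{\lambda_\zeta}=e^{\lambda_*+2sa}(1+a)^{2d}.
$$
Use $j(\zeta)$ and $\lambda_\zeta$ in Step 2, and call the nodes supplied by Lemma 5.2 *marked*. In a successful cell, they satisfy
$$
\sum_Av(A\cap\mathcal X_\varepsilon)\ell_j(A)^s
\gtrsim H^{-1-s/d}e^{-b\lambda_*}\,e^{s(1-2b)a}(1+a)^{-2db}
\gtrsim H^{-1}\sqrt{r_{n,K}},\tag{5.3}
$$
because $b<1/2$.

*Step 4: The function $g$.* With $j=j(\zeta)$, define
$$
g(y)=\max_{\zeta}\ \max_{\nu\in V_j(\lambda_\zeta)}e^{-s(\zeta_j+\nu_j)}\,\mathbf 1\bigl\{|y_i|\le e^{-\zeta_i-\nu_i}\text{ for all }i\bigr\}.
$$
Each pair $(\zeta,\nu)$ satisfies
$$
e^{-\langle w^j,\zeta+\nu\rangle}\asymp H^{-1-2s/d}e^{2sa-\lambda_\zeta}\asymp n^{-1}\lambda_*^{-\kappa}(1+a)^{-2d}.\tag{5.4}
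$$
Since $|V_j(\lambda_\zeta)|\lesssim\lambda_*^\kappa(1+a)^\kappa$ and $\kappa<d$, we obtain
$$
n\int g^2\lesssim\sum_\zeta(1+a(\zeta))^{\kappa-2d}\lesssim1 .
$$

*Step 5: Conclusion.* A marked node $A$ satisfies
$$
-\log\ell_j(A)\ge\zeta_j+c\lambda_\zeta-C\ge c'(2s\zeta_j+\lambda_\zeta)-C\ge c'\log(n/H)-C'.
$$
Here $n/H\ge n^{2s/(2s+d)}$. By (5.4), we also have $v(A)\ell_j(A)^{2s}\gtrsim n^{-1}(\log n)^{-C}$. Thus $v(A)\ge n^{c_0-1}$ for some $c_0>0$ and all large $n$.

Let $x\in A$. Every node containing $x$ either contains $A$ or is contained in $A$. In the first case, it has volume at least $n^{c_0-1}$ and longest side at least $\ell_j(A)$. In the second case, $g(\cdot-x)\ge\ell_j(A)^s$ throughout the node. Hence $h_Z\ge\ell_j(A)^s$ on $A$. Summing (5.3) over the successful cells, of which there are at least $cH$, proves the theorem. ∎

**Proof of Theorem 4.1.** By Jensen's inequality, we may replace the forest by its conditional expectation given the training sample. This has the form $\sum_iW_i(x)Y_i$, with nonnegative weights that are independent of the noise. Put
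$$
\mathcal B_x\phi=\mathbb E\langle\phi\rangle_{A(x)}-\phi(x),\qquad \mathcal V_x=\mathbb E\sum_iW_i(x)^2 .
$$
The risk at $x$ is at least $(\mathcal B_xf)^2+\sigma^2\mathcal V_x$. Since $g\le1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\inf_{y\in A(x)}g(y-x)\le\mathbb P(N(A(x))=0)+\mathbb E\sum_iW_i(x)g(X_i-x)
\le\mathbb P(N(A(x))=0)+C\sqrt{\mathcal V_x}.\tag{5.5}
$$
By Theorem 3.1 and a union bound, all $K$ candidates satisfy $\int_{\mathcal X_\varepsilon}h_Z\gtrsim\sqrt{r_{n,K}}$ with probability at least $1-Ke^{-H}=1-1/e$. The selected candidate then does so too, however it was chosen.

*(i)* With probability tending to one, every box in $\mathcal X$ of volume at least $n^{c_0/2-1}$ contains between half and twice its expected number of observations. To see this, enclose each box between two boxes with corners in $n^{-2}\mathbb Z^d$, and apply Chernoff's bound and a union bound.

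Put $\psi_x(y)=\sum_i|y_i-x_i|^s$, and consider a leaf $A\ni x$ of volume at least $cn^{c_0-1}$. One of its two end quarters along its longest side is at distance at least $D(A)/4$ from $x$. On the event above, that quarter holds at least $1/16$ of the observations in $A$. Therefore $\langle\psi_x\rangle_A\gtrsim D(A)^s$.

The two events hold together with probability at least $1/2$. Using (5.5) and $\mathcal B_x1=-\mathbb P(N(A(x))=0)$, we get
$$
\sqrt{r_{n,K}}\lesssim\int_{\mathcal X_\varepsilon}\bigl(|\mathcal B_x1|+\mathcal B_x\psi_x+\sqrt{\mathcal V_x}\bigr)\,dx.\tag{5.6}
$$
For a label-free rule, $\mathcal B_x$ and $\mathcal V_x$ do not depend on $f$. The functions $1$ and $c\psi_x$ belong to $\mathcal H^s$, so the right side is $O(\sqrt{\mathcal R_{\rm pt}})$.

If $s=2$, then $\psi_x$ is a linear combination, with bounded coefficients, of the fixed functions $1$, $y_i$ and $y_i^2$. By linearity of $\mathcal B_x$, the right side is $O(\sqrt{\mathcal R_{\rm int}})$.

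Under random translation, each $x\in\mathcal X_\varepsilon$ corresponds to an independent uniform point of the original partition. Intersecting its cell with $\mathcal X$ retains at least a fraction $\varepsilon$ of each side and can only increase the infimum of $g(\cdot-x)$. Hence (5.6) still holds.

*(ii)* Fix $\varepsilon<\varepsilon_1<\varepsilon_2<1/2$. Choose a smooth $f\in\mathcal H^2$ that vanishes outside $\mathcal X_\varepsilon$ and equals $c(1+\sum_iy_i)$ on $\mathcal X_{\varepsilon_1}$. Let $f_A$ be its Lebesgue mean on $A$, and put $p_A=(1-v(A))^n$. The partition is independent of the training sample, so
$$
-\int f(x)\,\mathcal B_xf\,dx=\mathbb E\sum_{\text{leaves }A}\Bigl[\int_A(f-f_A)^2+p_Av(A)f_A^2\Bigr].\tag{5.7}
$$
Each bracket is at least $p_A\int_Af^2\gtrsim p_A\,v(A\cap\mathcal X_{\varepsilon_2})$.

If $A$ meets $\mathcal X_{\varepsilon_2}$, the box $A'=A\cap\mathcal X_{\varepsilon_1}$ has $D(A')\gtrsim D(A)$. The variance of $f$ on $A'$ is a constant times $\sum_i\ell_i(A')^2$. The bracket is thus also at least $cD(A)^2v(A\cap\mathcal X_{\varepsilon_2})$.

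The left side of (5.7) is at most the square root of the integrated risk at $f$. This square root therefore bounds
$$
\int_{\mathcal X_{\varepsilon_2}}\Bigl(\mathbb ED(A(x))^2+\mathbb P(N(A(x))=0)+\sqrt{\mathcal V_x}\Bigr)\,dx
$$
up to a constant. By (5.5) and Theorem 3.1, applied with $\varepsilon_2$, the integral is at least $c\sqrt{r_{n,K}}$. ∎

### 5.3 Proofs of the Upper Bounds

**Proof of Theorem 3.2.** Let $\mathbb E_A$ average over the partition, and let $f_A$ be the Lebesgue mean of $f$ on $A=A(x)$. Then
$$
\begin{aligned}
\hat f(x)-f(x)={}&\mathbb E_A[f_A-f(x)]-\mathbb E_A[f_A\mathbf 1\{N(A)=0\}]\\
&+\mathbb E_A\langle f-f_A\rangle_A+\sum_iW_i(x)(Y_i-f(X_i)).
\end{aligned}
$$
The Hölder condition bounds the first term by $\|\mathbb E\,\mathrm{ctr}-x\|+C\,\mathbb ED^s$. By Minkowski's inequality, the second term has $L^2$ norm at most $\mathbb Ee^{-nv/2}\le\mathbb E(nv)^{-1}$.

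Given $A$ and $N(A)$, the observations in $A$ are i.i.d. uniform. The oscillation of $f$ on $A$ is $O(D^{s_1})$, and $\mathbb E[\mathbf 1\{N>0\}/N\mid A]\le2/(nv)$. The third term therefore has $L^2$ norm at most $C\,\mathbb E[D^{s_1}(nv)^{-1/2}]$.

For the last term, let $A'$ be an independent copy of $A$. A variable $B\sim\mathrm{Bin}(n-1,v)$ satisfies $\mathbb E(1+B)^{-2}\le2/(nv)^2$. Conditioning on one observation and applying Cauchy–Schwarz, we get
$$
\mathbb E\sum_iW_i(x)^2=\mathbb E\frac{N(A\cap A')}{N(A)N(A')}
\le\frac2n\,\mathbb E\frac{v(A\cap A')}{vv'}
\le\frac2n\iint e^{-\|\xi-\xi'\|_1/2}\,\Lambda(d\xi)\Lambda(d\xi').
$$
Summing over unit cubes bounds the inner integral by $C\sup_I\Lambda(I)$. ∎

Call a random sequence $(\ell_k)$ *regular* if it can be coupled with a sequence $(\ell_k')$ of law at most $CQ$ such that $\ell_k\asymp\ell_k'$ for all $k$.

We will use the following sufficient condition. Suppose the directions are i.i.d. uniform, and the directions and rows are mutually independent. Suppose also that each row consists of a fixed number, at most two, of entries in $[\varepsilon/2,1]$, followed by a sequence whose law is at most $2/\varepsilon$ times the i.i.d. law. Replace those first entries by independent variables of density $2t$, conditioned to exceed $1/2$. This gives the required coupling. By (5.1), the sequence of every $x\in\mathcal X_\varepsilon$ is regular.

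Put $S_k=v_kD_k^{2s}=\max_je^{-\langle w^j,\xi_k\rangle}$ and $\tau(\lambda)=\min\{k:S_k\le e^{-\lambda}\}$.

**Lemma 5.3.** *There is $b'\in(b,1/2)$ such that the following bounds hold at time $\tau(\lambda)$, for every regular sequence, every $\lambda\ge1$ and every unit cube $I$:*

*(i) $\mathbb ED^s\lesssim e^{-b\lambda}$;*

*(ii) $\mathbb E[D^{s_1}v^{-1/2}]\lesssim e^{(1/2-b')\lambda}$ and $\mathbb Ev^{-1}\lesssim e^{(1-b')\lambda}$;*

*(iii) $\mathbb Ev^{-1/2}\lesssim e^{(1/2-b)\lambda}$ and $\mathbb E[v^{-1/2};\,\xi\in I]\lesssim e^{(1/2-b)\lambda}\lambda^{-\kappa}$.*

*Proof.* (i) The time $\tau(\lambda)$ is no earlier than the first time $T$ at which the coupled sequence has $S\le Ce^{-\lambda}$. By (5.2), $\mathbb E_Q\ell_{T,j}^s\lesssim e^{-b\lambda}$ for every $j$. Since sides only decrease, (i) follows.

If $\tau(\lambda)=0$, then $\lambda\lesssim1$ and $v\asymp1$, so this case is harmless in (ii) and (iii). Otherwise, the coupled sequence has $S>ce^{-\lambda}$ one step earlier. We sum over the index $k$ of that step, pass to $Q$, and integrate out the last ratio $R$, using $\mathbb ER^{-1}=2$. It then suffices to bound the corresponding sums $\sum_k\mathbb E_Q[\ \cdot\ ;\,S_k>ce^{-\lambda}]$. For the last claim, the bound must be uniform in $I$, since the last step translates the cube.

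(ii) The function $\Phi$ is continuous and strictly decreasing in each coordinate. Hence some $b'\in(b,1/2)$ satisfies $\Phi((s+s_1)e_j-b'w^j)<1$. Summing geometric series gives
$$
\sum_k\mathbb E_Q[D_k^{s+s_1}S_k^{-b'}]\lesssim1.
$$
Both claims follow, because $D^{s_1}v^{-1/2}=D^{s+s_1}S^{-1/2}$ and $v^{-1}\le D^{s+s_1}S^{-1}$.

(iii) For every $j$, we have $v^{-1/2}=\ell_j^se^{\langle w^j,\xi\rangle/2}$. Splitting according to the longest side and using (5.2), we get
$$
\sum_k\mathbb E_Q[v_k^{-1/2};\,S_k>ce^{-\lambda},\,\xi_k\in I]
\le\sum_{j,k}\mathbb E_{Q_j}\bigl[e^{(1/2-b)\langle w^j,\xi_k\rangle};\,\langle w^j,\xi_k\rangle\le\lambda+C,\ \xi_k\in I\bigr].
$$
With $\mathbb R^d$ in place of $I$, Lemma 5.1(ii) bounds this by $Ce^{(1/2-b)\lambda}$. For a unit cube, Lemma 5.1(iii) bounds it by
$$
C\sup_{0\le y\le\lambda+C}e^{(1/2-b)y}(1+y)^{-\kappa}\lesssim e^{(1/2-b)\lambda}\lambda^{-\kappa}.\qquad∎
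$$

**Lemma 5.4.** *For each integer $m\ge2$, there is a law of trees with density $\varphi_m\le\exp(Cm^d)$ relative to the law of $Z$ and with the following property. Every $x$ at distance at least $2/m$ from the boundary lies in a node whose sides are in $[1/(2m),3/(2m)]$. Given these sides, the relative position of $x$ in the node is uniform, and the subtree below the node is an independent rescaled copy of $Z$.*

*Proof.* Consider the points $(i+U'+U_i)/m$, $i\in\mathbb Z$. Here $U'$ is uniform on $[0,1]$, the $U_i$ are uniform on $[0,1/2]$, and all are independent. This point process is stationary, with gaps in $[1/(2m),3/(2m)]$. Given the length of the gap containing a fixed location, that location is therefore uniform in the gap.

Between $m-1$ and $m+1$ points fall in $(0,1)$. Cut $\mathcal X$ at these points along coordinate $1$, recursively taking a median point first. Cut each resulting slab along coordinate $2$ in the same way with an independent process, and continue through coordinate $d$. Attach independent purely random trees to the final cells. This law has the stated geometric property.

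To bound its density, consider one of the processes. On the event that it has $J$ points in $(0,1)$, their joint subdensity is at most $(2m)^J$. An interval with $i\ge1$ points in its interior has length at most $3i/m$. The next prescribed cut of that interval thus has density at least $m/(3di)$ under the law of $Z$. The likelihood ratio is at most the product of $6di$ over the $J$ cuts.

At depth $t$ of the median recursion there are at most $2^t$ intervals, each with $i\le J2^{-t}$. The logarithm of the product is therefore at most
$$
J\log(6d)+\sum_{0\le t\le\log_2J}2^t\log(J2^{-t})\lesssim m .
$$
There are $O(m^{d-1})$ processes, each with three possible values of $J$. Multiplying the bounds and summing over these values gives $\varphi_m\le\exp(Cm^d)$. ∎

A purely random tree is not stationary. The next lemma shows that its first cuts nevertheless make the leaves nearly centered on average.

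**Lemma 5.5.** *Let $\lambda\ge1$, and prune $Z$ by splitting exactly the nodes with $vD^{2s}>e^{-\lambda-U}$, where $U$ is uniform on $[0,1]$. Then $\|\mathbb E\,\mathrm{ctr}(A(x))-x\|\lesssim e^{-b\lambda}$ for every $x\in\mathcal X_\varepsilon$.*

*Proof.* We treat the first coordinate. Let $[\alpha,\beta]$ be the first side of the leaf containing $(z,x_2,\dots,x_d)$, and put $\pi(z)=\mathbb E[(z-\alpha)(\beta-z)]$. For each partition, the product is $1$-Lipschitz in $z$, with derivative $\alpha+\beta-2z$ away from the cuts. Dominated convergence gives
$$
\pi'(x_1)=2\bigl(\mathbb E\,\mathrm{ctr}_1(A(x))-x_1\bigr).
$$
It suffices to show that $\pi$ is $Ce^{-b\lambda}$-Lipschitz on $[\varepsilon/2,1-\varepsilon/2]$.

For $t\in[\varepsilon/2,1]$ and $u\in(0,1)$, replace the first row of ratios by $t$, followed by the ratios of the point $u$ in a one-dimensional purely random tree. Let $P_k$ be the product of the distances from $u$ to the ends of its current interval in that tree. Thus $P_k=u(1-u)$ until the second cut along coordinate $1$. The sequence $P_k$ is nonincreasing and does not depend on $t$. Define
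$$
F_y(t,u)=\mathbb EP_{\tau(\lambda+y)},\qquad F(t,u)=\int_0^1F_y(t,u)\,dy,\qquad G(u)=F_0(\varepsilon/2,u).
$$
The modified sequence is regular when $u\in[\varepsilon/2,1-\varepsilon/2]$, and also when $u$ is uniform. Since $P_k\lesssim D_k^2\le D_k^s$, Lemma 5.3(i) gives
$$
\int_0^1G+\sup_{[\varepsilon/2,\,1-\varepsilon/2]}G\lesssim e^{-b\lambda}.\tag{5.8}
$$

Replacing $t$ by $te^\delta\le1$, with $\delta\ge0$, multiplies every $S_k$ by a factor in $[1,e^{5\delta}]$. Hence
$$
F_{y+5\delta}(t,u)\le F_y(te^\delta,u)\le F_y(t,u)\le G(u).
$$
Integrating over $y$ yields
$$
0\le F(t,u)-F(te^\delta,u)\le5\delta\,G(u).\tag{5.9}
$$

Let $p_0$ be the probability that the leaf is reached before any cut along coordinate $1$. It does not depend on $z$, $t$ or $u$, and $p_0\le\mathbb ED^s\lesssim e^{-b\lambda}$. Conditioning on the first cut along coordinate $1$ gives
$$
\pi(z)=\frac{p_0z(1-z)}2+\int_0^1p_z(u)\,t_z(u)^2\,F(t_z(u),u)\,du .
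$$
Indeed, the event defining $p_0$ contributes $p_0z(1-z)$ to $\pi(z)$. Half of this is already in the integral, because $\int p_zt_z^2\,u(1-u)\,du=z(1-z)/2$.

Now compare $z$ and $z'$. For $u$ not between them, the functions in (5.1) are bounded and Lipschitz in $z$. By (5.9), the integrand changes by at most $CG(u)|z-z'|$. For $u$ between them, the integrand is at most $CG(u)$, and these $u$ have measure $|z-z'|$. The claim follows from (5.8). ∎

**Proof of Theorem 4.2.** Using $M\ge n$ trees instead of infinitely many adds at most $(1+\sigma^2)/n\lesssim r_{n,K}$ to the risk. We may thus take $M=\infty$.

Step 1 of the algorithm is rejection sampling. Given that a candidate is accepted, the retained tree has the law of Lemma 5.4. Otherwise it is purely random. The forest is a convex combination of the two corresponding infinite forests, which we treat together. Put $h=3/(2m)$ in the first case and $h=1$ in the second. Define $\lambda\ge1$ by $e^{-\lambda}=\eta h^{-d-2s}$. In both cases,
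$$
nh^d\asymp h^{-2s}e^\lambda\lambda^{-\kappa}.\tag{5.10}
$$

Fix $x\in\mathcal X_\varepsilon$. In the first case, the grid cell of $x$ has $vD^{2s}\ge(2m)^{-d-2s}>\eta$, so it contains the leaf of $x$. The position of $x$ in this cell is uniform and independent of its subdivision. Hence $\mathbb E\,\mathrm{ctr}(A(x))=x$. In the second case, Lemma 5.5 bounds the centering error by $Ce^{-b\lambda}$.

Start the sequence of side lengths at the grid cell or at the root, respectively, and divide it by $h$. It is regular, and it is stopped at $\tau(\lambda+U)$. By Lemma 5.3 and (5.10), the four remaining terms of Theorem 3.2 are bounded by constant multiples of
$$
h^se^{-b\lambda},\qquad h^{2s}\lambda^\kappa e^{-b'\lambda},\qquad h^s\lambda^{\kappa/2}e^{-b'\lambda},\qquad h^se^{-b\lambda}.
$$
Since $b'>b$, the root risk is $O(h^se^{-b\lambda})$. This is $O(\sqrt{r_{n,K}})$ in the first case and $O(\sqrt{r_{n,1}})$ in the second.

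The second case has weight $1$ if $K<K_0$, and $(1-K^{-1/2})^{K-1}$ otherwise. This weight is always $O(H^{-s/d})$. Since $r_{n,1}\le H^{2s/d}r_{n,K}$, the triangle inequality completes the proof. ∎

**Proof of Corollary 4.3.** Algorithm 1 uses no data, so it is both label-free and validated. Theorems 4.1 and 4.2 therefore give the order of the optimal risk. By (2.2),
$$
n^{2s/(2s+d)}\,r_{n,K}=n_K^{\,2s/(2s+d)-\theta}(1+\log n_K)^{-\kappa\theta}.
$$
The right side is bounded if and only if $n_K$ is bounded. If $H>n^{d/(2s+d)}$, the rule can ignore the surplus candidates. ∎

**Proof of Theorem 4.4.** We use an exponential potential, as is customary for balanced allocations (Peres, Talwar and Wieder, 2015).

Before translation, follow the leaf of an independent uniform point, now indexed by rounds. In each round it is split with probability $v$. When it is split, the ratio has density $2t$ whatever the direction. The leaf volumes are uniform spacings, so $v_k\sim\mathrm{Beta}(2,k)$. In particular, $\mathbb Ev_k^{-1}=k+1$ and $\mathbb Ev_k^a\le C_ak^{-a}$ for $a>0$. We claim that
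$$
\mathbb ED_k^2\lesssim k^{-2/d}.\tag{5.11}
$$

For a nonempty $J\subset\{1,\dots,d\}$ with $|J|=i$, put
$$
y_J=\Bigl(\prod_{j\in J}\ell_j\Bigr)^{p/i}v^{-\gamma}.
$$
Let $P_J$ be the probability that the cut direction lies in $J$. A split multiplies $y_J$ in expectation by
$$
\frac{2P_J}{2+p/i-\gamma}+\frac{2(1-P_J)}{2-\gamma}.\tag{5.12}
$$
At $(p,\gamma)=(2,2/d)$, this is less than one exactly when $P_J>\frac id\bigl(1+\frac{d-i}{id}\bigr)$.

Call a proper subset $J$ *leading* if all its sides are strictly longer than all other sides. The cut then lies in $J$ unless both drawn coordinates miss $J$, so
$$
P_J=\frac id\Bigl(1+\frac{d-i}{d-1}\Bigr)>\frac id\Bigl(1+\frac{d-i}{id}\Bigr).
$$
By continuity, we can fix $p>2$ and $\gamma<2$ with $\delta=\gamma-p/d\in(0,1)$ such that (5.12) is at most some $\rho<1$ for all leading sets.

Let $V=\sum_J\beta^{|J|}y_J$ with $\beta\ge1$. If a proper subset $J$ is not leading, there are $j\in J$ and $j'\notin J$ with $\ell_{j'}\ge\ell_j$. Then
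$$
y_{J\cup\{j'\}}^{\,i+1}\;y_{J\setminus\{j\}}^{\,i-1}\ge y_J^{2i},
$$
where the second factor is omitted if $i=1$. It follows that $V^{2i}\ge\beta^{2i^2+2}y_J^{2i}$, and hence $\beta^iy_J\le\beta^{-1/d}V$. For the full set, $y_J=v^{-\delta}$. The expected change of $V$ at a split is therefore at most
$$
-(1-\rho)V+C2^d\beta^{-1/d}V+C\beta^dv^{-\delta},
$$
with $C$ independent of $\beta$. Fix $\beta$ so large that the first two terms have a negative sum. Then $\mathbb EV_{t+1}\le\mathbb EV_t+C'\,\mathbb Ev_t^{1-\delta}$, which gives $\mathbb EV_k\lesssim k^\delta$. Since $D^pv^{-\gamma}\le V$, Hölder's inequality yields
$$
\mathbb ED_k^2\le(\mathbb EV_k)^{2/p}\bigl(\mathbb Ev_k^{2\gamma/(p-2)}\bigr)^{1-2/p}\lesssim k^{2(\delta-\gamma)/p}=k^{-2/d}.
$$
This proves (5.11).

After translation, the cell of $x\in\mathcal X_\varepsilon$ has expected center $x$ before it is intersected with $\mathcal X$. The intersection retains at least a fraction $\varepsilon^d$ of its volume. It changes the cell only if $D_k\ge\varepsilon$, which has probability $O(k^{-2/d})$ by (5.11). Theorem 3.2 now bounds the root risk of the infinite forest by
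$$
C\bigl(k^{-s/d}+\sqrt{k/n}\bigr)\lesssim n^{-s/(2s+d)}.
$$
Taking $M\ge n$ adds $O(1/n)$ to the risk. ∎

## 6 Conclusion

We have determined the best risk available to forests that select and prune purely random trees without using the training labels. Optimal pruning gives the exponent $\theta$ of (2.1), which is below the minimax exponent in every dimension $d\ge2$. Selection among whole trees gains only a power of $\log K$, and for $s=2$ a validation sample does not help. Comparing two coordinates at each node, with a random translation, closes the gap. It remains open whether the same lower bound holds when the training labels are reused for selection.
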